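# ONE SPECTRUM, TWO THRESHOLDS: A SHORT PROOF OF THE LEARNING–CERTIFICATION SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can the same environments be optimal for estimating a mechanism and wasteful for certifying that it is negligible? *The Higher-Order Identifiability Paradox* (Anonymous, 2026) quantifies this gap for quadratic mechanisms on $d$ hidden signs. Centered designs can learn at the optimal rate with $\Theta(\sqrt d)$ directions unspanned, but efficient certification tolerates only $O(d^{1/3})$. We give a short, self-contained proof of both minimax laws, over their whole parameter range and with explicit constants. The fact that $T^*T$ and $TT^*$ share their nonzero eigenvalues determines the information spectrum of every centered design within a factor of three. The unweighted complete graph supplies a rate-optimal design. One sign prior gives both lower bounds. The proof needs no covariance analysis of a matrix completion, no tuned frame weight, and no van Trees inequality.

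## 1 INTRODUCTION

How much must one know about a design to find the cost of learning and the cost of certifying? Anonymous (2026), henceforth *the source paper*, studies a quadratic mechanism observed through noisy values and gradients. Its main result consists of two minimax laws, Theorems 6.1 and 6.2. The first concerns estimation. The second concerns certifying that a coarse hypergraph view, which hides the mechanism, loses little.

The original proof treats the two sides separately. For the upper bounds, it builds a completion estimator, bounds two norms of its covariance, and tunes a weighted frame to control both. For the lower bounds, it uses the van Trees inequality, constructs weakly observed matrices, and transfers their information bounds between Gaussian channels.

It is enough to count eigenvalues. Suppose a design leaves $m$ directions unspanned, and let $v$ be its basic noise variance. The best design has about $d^2$ coordinates of variance $v$ and about $m^2$ coordinates of variance $vm^2$, up to constants. Estimation pays the sum of these variances, $v(d^2+m^4)$. Certification pays their Euclidean norm, $v\sqrt{d^2+m^6}$. The two expressions change regime at $m\asymp\sqrt d$ and $m\asymp d^{1/3}$.

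Three simplifications turn this count into a proof.

- **One identity gives the spectrum from both sides.** Lemma 5.2 replaces the source paper's completion analysis (Lemma C.5), its construction of weak directions (Section C.5), and their transfer to the full channel (Section D.2).
- **The optimal design needs no weights.** Reading off the entries of a graph Laplacian bounds all relevant singular values at once. This replaces the whitening, the two Schatten-norm calculations, and the tuning in its Lemma C.4.
- **One prior gives every lower bound.** Equal-magnitude random signs on weak coordinates replace both its van Trees argument and its variance-weighted testing prior.

## 2 RELATED WORK

The two laws are due to the source paper, and we know of no other proof of them. Our tools are classical; the contribution is the shorter route. None of the results credited below is used as a black box.

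**Steps retained from the original proof.** We keep and reprove four short calculations from the source paper: the information trace bound (its equations (57)–(58)), the comparison of values with gradients (Lemma C.1), the nuclear-norm bound (equation (79)), and the moment calculations for testing (Lemma D.1). Its results on projection intervals and on CHORD are separate and are not treated here.

**Angles between subspaces.** Two subspaces and their orthogonal complements have the same nontrivial principal angles (Halmos, 1969; Knyazev et al., 2010, Theorem 2.6). Lemma 5.2 applies this circle of ideas to the zero-diagonal matrices and the matrices supported on the unspanned directions. The source paper uses a related Pythagorean identity, its equation (69), to analyze its estimator and its weak directions.

**Outer-product frames and distance geometry.** Our design uses the vectors $e_i-e_j$, a standard tight root frame (see Maslouhi & Okoudjou, 2022). Their outer products underlie classical multidimensional scaling (Young & Householder, 1938), and Lichtenberg & Tasissa (2024) study their Gram spectrum. Casazza et al. (2016, Example 4) obtain a comparably conditioned frame, in dimension at least seven, from sums of simplex vertices. Their proof contains the device of keeping only off-diagonal entries that we use in Lemma 5.3(b). Using differences covers every dimension at once.

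**Gaussian estimation and testing.** The hypercube bound for estimation is due to Assouad (1983). The sign-mixture bound for testing follows Ingster (1993) and Baraud (2002). Laurent et al. (2012) show that the squared testing radius under unequal variances is of the order of their Euclidean norm. Lemma 5.1 is an elementary version of these results.

## 3 SETTING AND OBSERVATION MODEL

**Mechanism and loss.** Let $d\ge10$ and $p=\binom d2$. Write $\mathbb S^d_0$ for the symmetric $d\times d$ matrices with zero diagonal. Matrix spaces carry the Frobenius inner product. For $b\in\mathbb R^d$ and $Q\in\mathbb S_0^d$, put

$$f(x)=\tfrac12+b^\top x+\tfrac12x^\top Qx,\qquad \vartheta=(b,(Q_{ij})_{i<j})\in\mathbb R^n,\qquad n=d+p\le d^2 .$$

The mechanism $\eta$ is the restriction of $f$ to $\{-1,1\}^d$, and the target law $P_\star$ is uniform on that cube. The energy lost by the coarse view and the parameter class are

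$$V=\|\vartheta\|^2=\|b\|^2+\tfrac12\|Q\|_F^2,\qquad \Theta_R=\{\vartheta:V\le R^2\}.$$

The source paper bounds $R$ so that $\eta$ is a probability. Our arguments hold for every $R>0$.

The monomials $1,X_i,X_iX_j$ $(i<j)$ are orthonormal in $L_2(P_\star)$. Projecting an estimate onto the affine space of mechanisms cannot increase its loss. We may therefore identify $\|\widehat\eta-\eta\|^2_{L_2(P_\star)}$ with $\|\widehat\vartheta-\vartheta\|^2$.

**Releases.** Fix $0<\alpha\le1/2$ and $\sigma>0$. A *design* $D$ consists of points $x_1,\dots,x_E$ with $\|x_e\|\le\alpha$ and allocations $n_e>0$ with sum $N$. The learner sees

$$(f(x_e),\nabla f(x_e))+\sigma n_e^{-1/2}\zeta_e,\qquad \zeta_e\overset{\rm iid}\sim N(0,I_{d+1}).$$

Subtract the known intercept and rescale each release. The data become $A\vartheta+\zeta$, where $\zeta$ is standard Gaussian and

$$\|A\vartheta\|^2=\sigma^{-2}\sum_e n_e\Big[\|b+Qx_e\|^2+\big(x_e^\top(b+\tfrac12Qx_e)\big)^2\Big].\tag{1}$$

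We call the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A^\top A$ the *information eigenvalues* of $D$.

**Centered designs.** For $0\le m<d$, the class $\mathfrak D_{d,m}(\alpha)$ consists of centered regular simplices of radius $\alpha$ that span a subspace of codimension $m$. They have $E=d-m+1$ vertices and equal allocations. If $P$ is the orthogonal projector onto that subspace, then

$$\sum_e x_e=0,\qquad \frac1E\sum_e x_ex_e^\top=\frac{\alpha^2}{d-m}P.\tag{2}$$

Write $I-P=UU^\top$, where $U\in\mathbb R^{d\times m}$ has orthonormal columns. Every such $U$ arises from a design in the class. Set

$$t=\binom{m+1}2,\qquad m_d=\max\{m:t\le d\},\qquad v_m=\frac{\sigma^2(d-m)}{N\alpha^2}.$$

**The two costs.** The learning cost of a design is

$$\mathcal R(D)=\inf_{\widehat\eta}\sup_{\vartheta\in\Theta_R}\mathbb E_\vartheta\|\widehat\eta-\eta\|_{L_2(P_\star)}^2 .$$

Fix $\delta,\beta\in(0,1/4)$ and put $\gamma=\min\{\delta,\beta\}$. A tolerance $\varepsilon\in(0,R^2]$ is *certifiable* if some possibly randomized rule $C\in\{0,1\}$ satisfies

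$$\sup_{\vartheta\in\Theta_R:\,V\ge\varepsilon}\Pr\nolimits_\vartheta(C=1)\le\delta,\qquad \Pr\nolimits_0(C=1)\ge1-\beta.\tag{3}$$

The certification cost $\varepsilon(D)$ is the infimum of the certifiable tolerances, or $\infty$ if there are none.

## 4 THE TWO FIXED-BUDGET LAWS

The following statements are Theorems 6.1 and 6.2 of the source paper, with explicit constants that we have not optimized.

**Theorem 4.1 (Learning).** *Every design, centered or not, satisfies*

$$\mathcal R(D)\ge\frac1{175}\min\Big\{R^2,\frac{\sigma^2d^3}{N\alpha^2}\Big\}.$$

*For each $0\le m\le m_d$, an explicit design $D_\star\in\mathfrak D_{d,m}(\alpha)$ and a linear estimator have worst-case risk at most $\min\{R^2,\,9\sigma^2d^3/(N\alpha^2)\}$. If $\binom{m+1}2>d$, every $D\in\mathfrak D_{d,m}(\alpha)$ leaves the mechanism unidentified, and $\mathcal R(D)=R^2$ at every budget.*

The estimator is zero when $R^2$ is the smaller term, and least squares otherwise. Least squares completes the unobserved block $U^\top QU$ linearly through the zero-diagonal constraint.

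**Theorem 4.2 (Certification).** *Let $0\le m\le m_d$ and*

$$r=\frac{\sigma^2(d-m)}{N\alpha^2}\sqrt{d^2+m^6}.$$

*Every $D\in\mathfrak D_{d,m}(\alpha)$ has $\varepsilon(D)\ge r/100$. If $r\le\gamma R^2/48$, a quadratic test on the same design $D_\star$ certifies the tolerance $48r/\gamma$.*

For $m\le m_d$ we have $m\le\sqrt{2d}\le d/2$, so $r\asymp v_0\max\{d,m^3\}$. Thus learning is already optimal at $m=m_d\asymp\sqrt d$. Certification matches its full-span rate exactly when $m=O(d^{1/3})$.

## 5 WHAT THE INFORMATION SPECTRUM DETERMINES

**From eigenvalues to costs.** The first lemma contains all the probability in the proof.

**Lemma 5.1 (Weak coordinates).** *Let $D$ be any design.*

*(a) If at least $\ell>0$ information eigenvalues are at most $\lambda>0$, then*

$$\mathcal R(D)\ge\tfrac17\min\{R^2,\ell/\lambda\},\qquad \varepsilon(D)\ge\sqrt\ell/\lambda .$$

*(b) If all $\lambda_j$ are positive, least squares has risk $\sum_j\lambda_j^{-1}$. With $F=(\sum_j\lambda_j^{-2})^{1/2}$, a quadratic test certifies every $\varepsilon$ with $24F/\gamma\le\varepsilon\le R^2$.*

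**From designs to eigenvalues.** Let $u_1^\top,\dots,u_d^\top$ be the rows of $U$, and let $\mathrm{Sym}_m$ be the $t$-dimensional space of symmetric $m\times m$ matrices. As in the source paper, define $\mathcal D_U:\mathrm{Sym}_m\to\mathbb R^d$ by

$$\mathcal D_UB=\operatorname{diag}(UBU^\top),\qquad\text{so that}\qquad \mathcal D_U^*y=\sum_i y_iu_iu_i^\top .$$

For $m\le m_d$, let $a_1,\dots,a_t$ be its singular values. This list is empty when $m=0$.

**Lemma 5.2 (Spectrum of a centered design).** *Let $D\in\mathfrak D_{d,m}(\alpha)$ with $m\le m_d$. Let $\mu_1\le\dots\le\mu_n$ list the numbers*

$$N/\sigma^2\ \ (d\text{ times}),\qquad 1/v_m\ \ (p-t\text{ times}),\qquad a_1^2/v_m,\ \dots,\ a_t^2/v_m .$$

*Then $\mu_j\le\lambda_j\le3\mu_j$ for every $j$.*

**The best subspace.** It remains to see that the $a_j$ are, at best, typically of order $1/m$.

**Lemma 5.3 (The complete graph is rate-optimal).** *Let $1\le m\le m_d$.*

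*(a) For every $U$, at least $t/2$ of the $a_j$ are at most $4/(m+1)$.*

*(b) Index $t$ of the $d$ coordinates by the edges of the complete graph on $m+1$ vertices. If the columns of $U$ span its cut space, every $a_j$ is at least $\sqrt2/(m+1)$.*

Appendices A and B prove the lemmas, and Appendix C deduces both theorems.

**The price of one weak edge.** The source paper also shows that an estimation-optimal design can lose a factor $d^{1/4}$ in certification. The same lemmas recover this phenomenon and give its largest possible size. The theorems do not depend on this corollary.

**Corollary 5.4 (Certification penalties).** *Let $m=m_d$, and suppose $v_md^2\le c_\gamma R^2$ for a sufficiently small $c_\gamma>0$. For each $w\in[1/m,1]$ there is a design $D_w\in\mathfrak D_{d,m}(\alpha)$ with least-squares risk $O(v_md^2)$ and*

$$\varepsilon(D_w)\asymp_\gamma\Big(1+\frac1{mw^2}\Big)r .$$

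The choice $w=m^{-3/4}$ gives a penalty of order $d^{1/4}$, and $w=1/m$ gives $\sqrt d$. A design with least-squares risk $O(v_md^2)$ cannot lose a larger order, because $F\le\sum_j\lambda_j^{-1}$ and $v_md^2\asymp\sqrt d\,r$.

## 6 CONCLUSION

Leaving $m$ directions unspanned forces about $m^2$ coordinates to have their variance inflated by a factor of order at least $m^2$. The complete graph incurs no more than this. Learning and certification charge for the inflation in different norms, and that difference produces the two environment thresholds.

## REFERENCES

Anonymous. The higher-order identifiability paradox: Learning and certifying hypergraph order. Submission to ICLR 2027, 2026.

Patrice Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024, 1983.

Yannick Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606, 2002.

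Peter G. Casazza, Eric Pinkham, and Brian Tuomanen. Riesz outer product Hilbert space frames: Quantitative bounds, topological properties, and full geometric characterization. *Journal of Mathematical Analysis and Applications*, 441(1):475–498, 2016. Numbering follows arXiv:1410.7755.

Paul R. Halmos. Two subspaces. *Transactions of the American Mathematical Society*, 144:381–389, 1969.

Yuri I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, 2, 1993.

Andrew Knyazev, Abram Jujunashvili, and Merico Argentati. Angles between infinite dimensional subspaces with applications to the Rayleigh–Ritz and alternating projectors methods. *Journal of Functional Analysis*, 259, 2010. arXiv:0705.1023.

Béatrice Laurent, Jean-Michel Loubes, and Clément Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics*, 6:91–122, 2012.

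Samuel Lichtenberg and Abiy Tasissa. A dual basis approach to multidimensional scaling. *Linear Algebra and its Applications*, 2024.

Mostafa Maslouhi and Kasso A. Okoudjou. On root frames in $\mathbb R^d$. arXiv:2204.08576, 2022.

Gale Young and Alston S. Householder. Discussion of a set of points in terms of their mutual distances. *Psychometrika*, 3:19–22, 1938.

# APPENDIX

## A PROOF OF THE GAUSSIAN BOUNDS

*Proof of Lemma 5.1.* If $A$ has fewer than $n$ rows, append pure-noise observations. By the singular value decomposition, orthogonal changes of coordinates in the parameter and the data give

$$Z_j=\sqrt{\lambda_j}\,\theta_j+\xi_j\quad(1\le j\le n),\qquad \xi_j\overset{\rm iid}\sim N(0,1),$$

together with independent noise whose law does not depend on $\theta$. The loss and $V=\|\theta\|^2$ are unchanged.

**(a)** Rounding $\ell$ up preserves the hypothesis and strengthens the conclusions, so let $\ell$ be an integer. For $h>0$, draw $\theta_1,\dots,\theta_\ell$ independently and uniformly from $\{-h,h\}$, and set the other coordinates to zero. Every draw has $V=\ell h^2$.

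*Estimation.* Take $h^2=\min\{R^2/\ell,1/\lambda\}$, so that the prior is supported on $\Theta_R$. The pairs $(\theta_j,Z_j)$ are independent. Hence, for $j\le\ell$, an optimal guess of the sign of $\theta_j$ is the sign of $Z_j$. It errs with probability $\Phi(-h\sqrt{\lambda_j})\ge\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. An estimate with the wrong sign has squared error at least $h^2$. So $\mathcal R(D)\ge\ell h^2/7$.

*Certification.* Let $C$ satisfy (3) for some $\varepsilon\le R^2$. Take $h^2=\varepsilon/\ell$ and put $s_j=h\sqrt{\lambda_j}$. The likelihood ratio of the mixture to the null is $L=\prod_{j\le\ell}e^{-s_j^2/2}\cosh(s_jZ_j)$. Since $\mathbb E_0\cosh^2(sZ_j)=(1+e^{2s^2})/2$ and $\cosh x\le e^{x^2/2}$,

$$\mathbb E_0L^2=\prod_{j\le\ell}\cosh(s_j^2)\le\exp\Big(\frac{\varepsilon^2\lambda^2}{2\ell}\Big).$$

By (3), the identity $\mathbb E_0L=1$, and Cauchy–Schwarz,

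$$\tfrac12<1-\beta-\delta\le\mathbb E_0\big[(1-L)(C-\tfrac12)\big]\le\tfrac12\sqrt{\mathbb E_0L^2-1}.$$

Thus $\mathbb E_0L^2>2$, and so $\varepsilon^2\lambda^2/\ell>2\log2>1$.

**(b)** Least squares is $\widehat\theta_j=Z_j/\sqrt{\lambda_j}$, and its risk is $\sum_j\lambda_j^{-1}$. The statistic $W=\|\widehat\theta\|^2-\sum_j\lambda_j^{-1}$ has mean $V$ and variance

$$2F^2+4\sum_j\theta_j^2/\lambda_j\le2F^2+4FV .$$

Set $C=\mathbf 1\{W\le\varepsilon/2\}$ and $u=\max\{V,\varepsilon\}\ge F$. Whether $V=0$ or $V\ge\varepsilon$, a wrong answer requires $|W-V|\ge u/2$. By Chebyshev's inequality, its probability is at most

$$\frac{8F^2+16Fu}{u^2}\le\frac{24F}{\varepsilon}\le\gamma.\qquad\square$$

## B PROOFS FOR THE ENVIRONMENT GEOMETRY

### B.1 The spectrum of a centered design

*Proof of Lemma 5.2.* By (2), for every real $s$,

$$G_s:=\sigma^{-2}\sum_e n_e\|b+sQx_e\|^2=\frac N{\sigma^2}\|b\|^2+\frac{s^2}{v_m}\|QP\|_F^2 .$$

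The gradient terms in (1) sum to $G_1$. The value terms sum to at most $\alpha^2G_{1/2}\le G_1/4$.

Define $T:\mathbb S_0^d\to\mathrm{Sym}_m$ by $TQ=U^\top QU$. Splitting the symmetric matrix $Q$ into blocks gives

$$\|QP\|_F^2=\|PQP\|_F^2+\|U^\top QP\|_F^2,\qquad \|Q\|_F^2-\|TQ\|_F^2=\|PQP\|_F^2+2\|U^\top QP\|_F^2 .$$

Hence the quadratic form

$$J(\vartheta)=\frac N{\sigma^2}\|b\|^2+\frac1{2v_m}\langle Q,(I-T^*T)Q\rangle$$

satisfies $J\le G_1\le2J$, and therefore $J(\vartheta)\le\|A\vartheta\|^2\le3J(\vartheta)$. By the min–max principle, it suffices to show that the eigenvalues of $J$ are the $\mu_j$. Since $\|\vartheta\|^2=\|b\|^2+\frac12\|Q\|_F^2$, they consist of $d$ copies of $N/\sigma^2$ and the eigenvalues of $(I-T^*T)/v_m$.

Now $T^*B$ is $UBU^\top$ with its diagonal erased. Thus $\|T^*B\|_F^2=\|B\|_F^2-\|\mathcal D_UB\|^2$, that is,

$$\boxed{\,I-TT^*=\mathcal D_U^*\mathcal D_U\,}.$$

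Since $t\le d\le p$, the eigenvalues of $T^*T$ are those of $TT^*$ together with $p-t$ zeros. So the eigenvalues of $I-T^*T$ are $a_1^2,\dots,a_t^2$ together with $p-t$ ones. $\square$

### B.2 The complete graph

*Proof of Lemma 5.3.* **(a)** The map $\mathcal D_U$ is the sum of the maps $B\mapsto\langle B,u_iu_i^\top\rangle e_i$, each of rank at most one and of norm $\|u_i\|^2$. The triangle inequality for the nuclear norm gives

$$\sum_ja_j\le\sum_i\|u_i\|^2=m.$$

At least half of the $a_j$ are at most twice their mean, hence at most $2m/t=4/(m+1)$.

**(b)** Let the columns of $H\in\mathbb R^{(m+1)\times m}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $U_\star$ have the $t$ rows $u_{ij}^\top$, where

$$u_{ij}=\frac{H^\top(e_i-e_j)}{\sqrt{m+1}}\qquad(1\le i<j\le m+1),$$

followed by $d-t$ zero rows. Its columns span the cut space. They are orthonormal because

$$\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=(m+1)I-\mathbf 1\mathbf 1^\top.$$

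Any other orthonormal basis of the cut space corresponds to another choice of $H$.

For $y\in\mathbb R^d$ supported on the $t$ edge coordinates,

$$H(\mathcal D_{U_\star}^*y)H^\top=\frac1{m+1}\sum_{i<j}y_{ij}(e_i-e_j)(e_i-e_j)^\top .$$

The $(i,j)$ and $(j,i)$ entries of this Laplacian both equal $-y_{ij}/(m+1)$. Since $M\mapsto HMH^\top$ preserves the Frobenius norm,

$$\|\mathcal D_{U_\star}^*y\|_F\ge\frac{\sqrt2}{m+1}\|y\|.\tag{4}$$

This holds on a $t$-dimensional subspace, so it bounds all $t$ singular values. $\square$

## C PROOFS OF THE TWO LAWS

*Proof of Theorems 4.1 and 4.2.*

**Upper bounds.** Let $D_\star$ be a centered design with $U=U_\star$, or a full-span centered design if $m=0$. Note that $\sigma^2/N\le v_m$. By Lemmas 5.2 and 5.3(b), all but $t\le m^2$ of the $n\le d^2$ numbers $\lambda_j^{-1}$ are at most $v_m$. The remaining ones, present only when $m\ge1$, are at most $v_m(m+1)^2/2\le2v_mm^2$. Using $m^2\le2d$,

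$$\sum_j\lambda_j^{-1}\le v_m(d^2+2m^4)\le\frac{9\sigma^2d^3}{N\alpha^2},\qquad F\le v_m\sqrt{d^2+4m^6}\le2r.\tag{5}$$

The zero estimator has risk at most $R^2$. Lemma 5.1(b) now gives both upper bounds.

**Lower bounds for every design.** Restrict the form (1) to the $p$ coordinates $Q_{ij}$. Its trace there is

$$\sigma^{-2}\sum_en_e\sum_{i<j}\big(x_{e,i}^2+x_{e,j}^2+x_{e,i}^2x_{e,j}^2\big)\le\frac{N}{\sigma^2}\Big((d-1)\alpha^2+\frac{\alpha^4}2\Big)\le\frac{d^2}{v_0}.$$

So at least $p/2\ge d^2/5$ eigenvalues of the restriction are at most $2d^2/(pv_0)\le5/v_0$. By the min–max principle, the same holds for $A^\top A$. Lemma 5.1(a) gives

$$\mathcal R(D)\ge\tfrac17\min\{R^2,v_0d^2/25\},\qquad \varepsilon(D)\ge v_0d/12.\tag{6}$$

The first inequality implies the lower bound of Theorem 4.1.

**The additional bound for centered designs.** Let $1\le m\le m_d$. By Lemmas 5.2 and 5.3(a), at least $t/2\ge m^2/4$ information eigenvalues are at most $48/(v_mm^2)$. Lemma 5.1(a), which allows zero eigenvalues, gives

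$$\varepsilon(D)\ge v_mm^3/96.$$

This also holds trivially for $m=0$. Combining it with (6) and $v_m\le v_0$,

$$r\le\sqrt{12^2+96^2}\;\varepsilon(D)\le100\,\varepsilon(D).$$

**Nonidentification.** If $t>d$, some nonzero $B\in\mathrm{Sym}_m$ has $\mathcal D_UB=0$. Take $b=0$ and $Q=UBU^\top\in\mathbb S_0^d$, scaled so that $V=R^2$. Then $Qx_e=0$ for every $e$, so $\vartheta$ and $-\vartheta$ produce the same law of the data. The average loss of any estimate at these two points is $\|\widehat\vartheta\|^2+R^2\ge R^2$. The zero estimator attains $R^2$. $\square$

## D PROOF OF THE CERTIFICATION PENALTY

*Proof of Corollary 5.4.* Here $m=m_d\ge4$, $d\asymp m^2$, and $r\asymp v_mm^3$. The first row $u_1^\top$ of $U_\star$ has $\|u_1\|^2=2/(m+1)\le1/2$. Put

$$\Lambda=\operatorname{Diag}(w,1,\dots,1),\qquad S=U_\star^\top\Lambda U_\star=I-(1-w)u_1u_1^\top,\qquad U=\Lambda^{1/2}U_\star S^{-1/2}.$$

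Then $\frac12I\preceq S\preceq I$ and $U^\top U=I$. Let $D_w$ be a centered design with this $U$. We have

$$\mathcal D_U^*y=S^{-1/2}\,\mathcal D_{U_\star}^*(\Lambda y)\,S^{-1/2}.$$

This map vanishes on the $d-t$ padded coordinates, so the $a_j$ are the singular values of its restriction to the edge coordinates. On those coordinates, (4) gives $\|\mathcal D_U^*y\|_F\ge\sqrt2\|\Lambda y\|/(m+1)$. Also,

$$\|\mathcal D_U^*e_1\|_F\le2w\|u_1\|^2=\frac{4w}{m+1}.$$

Hence the smallest $a_j$ is of order $w/m$, and the others are at least $\sqrt2/(m+1)$.

By Lemma 5.2, the bounds in (5) acquire one extra variance, of order $v_mm^2/w^2$. Since $w\ge1/m$,

$$\sum_j\lambda_j^{-1}\lesssim v_md^2,\qquad F\lesssim r+v_mm^2/w^2\lesssim v_md^2 .$$

For small enough $c_\gamma$, Lemma 5.1(b) gives $\varepsilon(D_w)\lesssim_\gamma r+v_mm^2/w^2$. Theorem 4.2 and Lemma 5.1(a) with $\ell=1$ give the matching lower bound. Finally, $v_mm^2/w^2\asymp r/(mw^2)$. $\square$
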